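# The Lifetime Value of Honey-X Deception in Zero-Sum Games with Exactly Observed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Honey-X model of Gould and Vamvoudakis, a deceiver misreports an $m\times n$ zero-sum game, changing each column by at most $\Delta$ in $\ell_1$ norm. We ask how much this earns him when the game is played $T$ times and every round shows the victim both actions and the exact payoff. His gain is measured relative to the true value, in the worst case over real payoff matrices, against the best victim policy that knows $\Delta$ and $T$. Let $L=\ln(1+T/n)$. We give a policy that concedes $O(\Delta nL)$ for every $m$. For $n\ge\max\{m,2\}$ the exact order is $\Delta n\min\{m,L\}$, and for $1\ll L\ll\min\{m,n\}$ the gain is $(1+o(1))\Delta nL$. Over an unlimited horizon with $n\ge4$, it lies between $m(n-3)\Delta$ and $(m+1)n\Delta$, although at most $n\Delta$ of payoff can be falsified in total. This last lower bound needs only the threat of a lie in a single column.

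**Index Terms**—Game theory, deception, repeated games, regret.

## I. Introduction

A decoy reveals itself when it is used. An attacker who engages a target learns what the engagement was worth, so a defender who misrepresents payoffs should expect the effect to wear off.

Gould and Vamvoudakis [1] model such misrepresentation by letting a deceiver announce a false payoff matrix, with a budget $\Delta$ on each absolute column sum of the error. For a single play, they show that trusting and robust victims respond identically, and they compute deceptions that exploit this response.

We ask what their budget is worth when the victim can check the announcement against experience. At most $n\Delta$ is falsified, and each false entry is exposed the first time it is played. This suggests a lifetime value of order $n\Delta$. That is a valid upper bound if payoffs can only be overstated. The model of [1] also allows valuable targets to be disguised, and for $n\ge4$ the answer is then larger by a factor of order $m$. However, the deceiver needs exponentially many rounds to collect it.

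*Related Work:* Repeated interaction is named as a future direction in [1]. Ahmadi et al. [2] study a different kind of repeated deception, in which a sequence of actions misleads a given learner. Our performance measure follows Conitzer and Sandholm [3], who consider the cumulative loss of a learner who knows only a family containing the true game, against an opponent who knows both the game and her policy. Our family is the budget ball around the announcement.

The same loss is now called Nash regret. For bounded payoffs, it is $O(\sqrt{nT\log n})$ by adversarial bandit methods [4] and $\tilde O(\sqrt{mnT})$ by optimism under noisy feedback [5]. Polylogarithmic bounds under bandit feedback were obtained by Maiti et al. for $2\times2$ games [6] and by Zhang for general finite games [7]. These works concern learning an unknown matrix rather than checking a budgeted announcement. With exact payoffs, the optimism argument of R-max [8] gives $O(mn\Delta)$. We record it in Proposition 1 as the baseline.

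Our victim policy uses known tools: logarithmic barriers [9], their combination with entropy [10], smoothed importance weights [11], and a bias toward models of high value [12]. The proof of Theorem 3 uses the principle, familiar from Lai and Robbins [13], that a learner must test every favorable alternative. To our knowledge, the bounds in Theorems 1–3 and the games that establish them are new.

*Contributions:* Throughout, both actions and the exact payoff are observed, and $L=\ln(1+T/n)$.

1. We give a victim policy that solves one concave program per round. Its guarantee depends on neither the number of rows nor the size of the payoffs (Theorem 1).
2. We determine the order of the value of deception whenever $n\ge2$ and $\min\{m,L\}\le n$. For $1\ll L\ll\min\{m,n\}$, we also determine the leading constant (Theorem 2).
3. For $n\ge4$, we place the lifetime value between $m(n-3)\Delta$ and $(m+1)n\Delta$ (Theorem 3). It is therefore $(1+o(1))mn\Delta$ as $m,n\to\infty$, and it is unbounded in $m$ even with four columns.

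*Structure:* Section II formulates the repeated game. Section III derives strategies for both players, Section IV gives worked examples, and Section V concludes.

*Notation:* The probability simplex in $\mathbb R^n$ is $\mathcal S_n$. We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $A_i$ for the $i$th row of $A$. Inequalities, minima and $A^\pm=\max(\pm A,0)$ are entrywise. Also, $\|A\|_1=\max_j\sum_i|A_{ij}|$ and $H_R=\sum_{a=1}^R1/a$.

## II. Preliminaries and Problem Formulation

### A. Honey-X Deception

In a game $G\in\mathbb R^{m\times n}$, the deceiver (he) picks a row $i$, the victim (she) picks a column $j$, and he pays her $G_{ij}$. The value is
$$v_G=\max_{y\in\mathcal S_n}\min_{x\in\mathcal S_m}x^\top Gy=\min_{x\in\mathcal S_m}\max_{y\in\mathcal S_n}x^\top Gy.$$
A strategy that guarantees $v_G$ to its player is a *security strategy*. As in [1], the victim is shown $G'=G+D$, where $D$ belongs to
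$$\mathcal D=\{D:\|D\|_1\le\Delta\}.$$

### B. Problem Formulation

The matrices $G$ and $D$ are fixed before play. The victim knows $G'$, $\Delta$ and $T$. In round $t$, actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently, and both players observe $(i_t,j_t,G_{i_tj_t})$. That entry is then *exposed*. Let $U_t$ be the set of entries not exposed before round $t$, and let $\hat G^t$ be $G'$ with the exposed entries corrected.

A victim policy $\sigma$ determines $y_t$ from $G'$ and the history. A deceiver policy $\tau$ determines $x_t$ from the history, and is chosen with knowledge of $G$, $D$ and $\sigma$.

**Definition 1 (Value of Deception).** The deceiver's *improvement* is
$$I_T=\mathbb E\sum_{t=1}^T\big(v_G-G_{i_tj_t}\big).$$
The *value* and *lifetime value* of deception are
$$\mathcal I_T=\inf_\sigma\ \sup_{G\in\mathbb R^{m\times n},\ D\in\mathcal D,\ \tau}I_T,\qquad \mathcal I_\infty=\sup_T\mathcal I_T.$$

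This is the improvement used in the experiments of [1], summed over rounds.

**Remark 1.** Scaling all payoffs shows that $\mathcal I_T$ is proportional to $\Delta$. It is nondecreasing in $T$, because the deceiver can finish with a security strategy. It is nondecreasing in $m$, because he can add truthful rows with all entries equal to $\max_{ij}G'_{ij}+\Delta$ and never play them. Finally, $\mathcal I_T\le2\Delta T$, since a security strategy for $G'$ guarantees $v_G-2\Delta$ in $G$.

## III. Strategy Derivation

### A. Victim Strategy Derivation

We begin with the standard optimism bound.

**Proposition 1.** Let $b\ge0$, and suppose $D\in\mathcal D$ has all entries at least $-b$. Let $\tilde G^t$ be $\hat G^t$ with $b$ added to every unexposed entry. A victim who plays security strategies of $\tilde G^t$ concedes $I_T\le n\Delta+mnb$.

*Proof.* Since $\tilde G^t\ge G$, the conditional mean of $\tilde G^t_{i_tj_t}$ is at least $v_G$. The difference $\tilde G^t_{i_tj_t}-G_{i_tj_t}$ equals $D_{i_tj_t}+b\ge0$ at a first exposure and zero otherwise. Its sum is at most $n\Delta+mnb$. ∎

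Taking $b=\Delta$ gives $\mathcal I_\infty\le(m+1)n\Delta$. Taking $b=0$ shows that the victim can hold pure overstatement to $n\Delta$.

With $b=\Delta$, the victim acts as if every entry concealed a full budget. Our policy instead tracks where one budget per column could be hidden. Normalize $\Delta=1$. A *hypothesis* $z=(y,\mu,w)$ consists of a strategy $y\in\mathcal S_n$, a claimed value $w\in\mathbb R$, and a matrix $\mu\ge0$. Here $\mu_{ij}$ is the concealed payoff that $y$ would collect from entry $(i,j)$. Let $K_t$ be the polyhedron of hypotheses satisfying
$$\sum_i\mu_{ij}\le y_j\ \ \forall j,\qquad \mu_{ij}=D^-_{ij}y_j\ \ \forall(i,j)\notin U_t,\qquad \min(G',\hat G^t)\,y+\mu\mathbf 1\ge w\mathbf 1. \tag{1}$$
The victim can compute $K_t$ from her observations.

For $\delta\in(0,1]$, put $\alpha=1+\delta$, $\nu=1+2\delta$, $\beta=2/\delta$, and
$$\Psi(z)=\nu\sum_j\ln(1+Ty_j)-\beta\sum_{i,j}\int_0^{\mu_{ij}}\ln(1+Ta)\,da.$$

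**Algorithm 1 (Budget-Aware Victim).** For $t=1,\dots,T$:

1. Let $z_t=(y_t,\mu_t,w_t)$ maximize over $K_t$ the concave function
$$F_t(z)=tw+\Psi(z)+\alpha\sum_{s<t}\big(g_s(z)-\ell_s(z)\big).$$
2. Play $y_t$ and observe $(i_t,j_t,G_{i_tj_t})$. Set $b_t=D^-_{i_tj_t}$ if this entry is newly exposed, and $b_t=0$ otherwise.
3. Define the linear functions
$$\ell_t(z)=\sum_{j:(i_t,j)\in U_t}\frac{Ty_{t,j}}{1+Ty_{t,j}}\,\mu_{i_tj},\qquad g_t(z)=\frac{b_t\,Ty_{j_t}}{1+Ty_{t,j_t}}.$$

The maximum exists because $(y,\mu)$ ranges over a compact set and $w$ is bounded above. The term $\ell_t$ charges a hypothesis for relying on concealed payoff in the row just played. The term $g_t$ refunds it when concealed payoff is found.

**Theorem 1.** For every $G\in\mathbb R^{m\times n}$, $D\in\mathcal D$ and deceiver policy, Algorithm 1 satisfies
$$I_T\le\Delta\Big[(1+2\delta)\,nL+\frac2\delta\ln(1+T)+2n+3n\ln\frac3\delta\Big].$$

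*Proof.* Take $\Delta=1$. The sets $K_t$ decrease with $t$. Define
$$\Phi_0=\max_{K_1}\Psi,\qquad \Phi_t=\max_{K_{t+1}}\big[F_t+\alpha(g_t-\ell_t)\big].$$
Then $F_t(z_t)\le\Phi_{t-1}+w_t$, and Jensen's inequality gives $\Phi_0\le\nu nL$.

Let $y^\star$ be a security strategy of $G$, and set $\mu^\star_{ij}=D^-_{ij}y_j^\star$. The hypothesis $z^\star=(y^\star,\mu^\star,v_G)$ lies in every $K_t$. Averaging $g_t(z^\star)$ over $j_t\sim y_t$ gives exactly $\ell_t(z^\star)$. Also $\Psi(z^\star)\ge-\beta\ln(1+T)$, since $\sum_{ij}\mu^\star_{ij}\le1$. Hence
$$\mathbb E\Phi_T\ge Tv_G-\beta\ln(1+T). \tag{2}$$

We next bound the growth of $\Phi_t$. For $z\in K_t$, write $\rho_j=(1+Ty_j)/(1+Ty_{t,j})$ and $\tilde\mu_{ij}=\mu_{ij}+1/T$. Let $h(a,a')=a\ln(a/a')-a+a'\ge0$. First-order optimality of $z_t$ gives
$$F_t(z)-F_t(z_t)\le-\nu\sum_j(\rho_j-1-\ln\rho_j)-\beta\sum_{i,j}h(\tilde\mu_{ij},\tilde\mu_{t,ij}). \tag{3}$$

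The first sum absorbs the refund. Indeed, $g_t(z)\le b_t\rho_{j_t}$, and
$$\max_{\rho>0}\big[\alpha b_t\rho-\nu(\rho-1-\ln\rho)\big]=\nu\ln\frac{\nu}{\nu-\alpha b_t}\le3b_t\ln\frac3\delta, \tag{4}$$
where the inequality uses convexity in $b_t\in[0,1]$.

The second sum ensures that the charge is paid. For $c\in[0,1]$,
$$\max_{a>0}\big[-\alpha ca-\beta h(a,a')\big]=-\beta a'\big(1-e^{-\alpha c/\beta}\big)\le-ca', \tag{5}$$
because $1-e^{-u}\ge u-u^2/2$ for $u\ge0$ and $\alpha-\alpha^2/(2\beta)\ge1$. Apply (5) to each of the at most $n$ terms of $\ell_t$. Passing from $\tilde\mu$ back to $\mu$ costs $\delta c/T\le1/T$ per term. Combining (3)–(5),
$$\Phi_t-\Phi_{t-1}\le w_t-\ell_t(z_t)+\frac nT+3b_t\ln\frac3\delta. \tag{6}$$

Finally, (1) yields
$$(\hat G^ty_t)_{i_t}\ge w_t-\sum_{j:(i_t,j)\in U_t}\mu_{t,i_tj}\ge w_t-\ell_t(z_t)-\frac nT, \tag{7}$$
since $\mu_{t,ij}/(1+Ty_{t,j})\le y_{t,j}/(1+Ty_{t,j})\le1/T$. The left side of (7) is the conditional mean of $\hat G^t_{i_tj_t}$, and
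$$\sum_t\big(\hat G^t_{i_tj_t}-G_{i_tj_t}\big)\le\sum_{i,j}D^+_{ij}.$$
Summing (6) and using (2) and (7) gives
$$I_T\le\nu nL+\beta\ln(1+T)+2n+3\ln\frac3\delta\sum_{i,j}D^-_{ij}+\sum_{i,j}D^+_{ij}.$$
The claim follows from $\sum_{ij}|D_{ij}|\le n$. ∎

### B. Deceiver Strategy Derivation

To match Theorem 1, the deceiver hides several prizes and makes the victim search for them one at a time. Each prize costs him one column's budget and costs her a search through nearly all columns.

**Lemma 1.** Let $\lambda\in(0,1)$, and let $K,R$ be positive integers with $KR\le m$ and $K(R+1)\le n$. Then
$$\frac{\mathcal I_T}{\Delta}\ge\frac{\lambda K\,(n-K(R+1))}{1+\lambda}\cdot\frac{1-H_R/(2R)}{1+K^2RH_R(1-\lambda)^{-K}\,n/T}-K-1. \tag{8}$$

*Proof.* By Remark 1, take $\Delta=1$ and $m=KR$.

*The game.* Split the rows into blocks $B_1,\dots,B_K$ of size $R$. Put $q_k=(1-\lambda)^{k-1}$, let $d_k=\lambda q_k$ for $k<K$, and let $d_K=q_K$. Then $\sum_{l\ge k}d_l=q_k$.

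Start from the matrix whose entries in block $B_k$ all equal $-d_k/R$. Assign to each row $i\in B_k$ its own *transfer column*, and add $T(\mathbf 1_{B_k}/R-e_i)$ to that column. This defines $G'$. The added vectors average to zero over every block. Call the other $n-KR$ columns *search columns*.

Independently draw uniform rows $I_k\in B_k$ and a uniform sequence of distinct search columns $J_1,\dots,J_K$. The true game is
$$G=G'+\sum_ke_{I_k}e_{J_k}^\top,$$
so $\|D\|_1=1$. We call $(I_k,J_k)$ the $k$th *prize*.

Consider the strategy with mass $d_kT/(T+1)$ on $J_k$ and mass $d_k/(T+1)$ on the transfer column of $I_k$, for each $k$. It earns $-d_k/(R(T+1))$ in every row of $B_k$. Thus $v_G\ge-1/T$. It suffices to bound the improvement averaged over $G$.

*The deceiver's policy.* Phase $k$ begins when phase $k-1$ ends, and ends when prize $k$ is exposed. In phase $k$, let $u_t$ be the mass of $y_t$ outside $\{J_1,\dots,J_{k-1}\}$.

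- If $u_t\le(1+\lambda)q_k$, he plays uniformly on $B_k$. Call this a *search round*.
- Otherwise $k\ge2$, and he plays uniformly on $B_1\cup\dots\cup B_{k-1}$.

After phase $K$ he plays uniformly on all rows.

Let $f_t$ indicate that a prize is first exposed in round $t$. Let $a_t$ be the mean of $f_t-G_{i_tj_t}$ given $G$ and the history. In a search round, $a_t=d_k/R$. In the other rounds of phase $k$, $a_t=(u_t-q_k)/((k-1)R)$. After phase $K$, $a_t\ge0$. In particular, every round of every phase has
$$a_t\ge\gamma:=\lambda q_K/(KR).$$
Put $X=\mathbb E\sum_ta_t$, and let $p$ be the probability that some prize is still hidden after round $T$. The average improvement is at least $X-K-1$, and
$$p\le X/(\gamma T). \tag{9}$$

*The cost of searching.* In phase $k$, call a search column *eligible* if it is not among $J_1,\dots,J_{k-1}$. There are $N_k=n-KR-k+1$ of these. When an entry of $B_k$ in an eligible column is first exposed during phase $k$, award $R/(R-a)$ points, where $a$ entries of that block and column were exposed earlier. Let $Z$ be the total award.

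Points arise only in search rounds. In such a round the expected award is at most $u_t\le(1+\lambda)Ra_t/\lambda$. Therefore
$$\mathbb EZ\le(1+\lambda)RX/\lambda. \tag{10}$$

For a lower bound, condition on the first $k-1$ prizes and run the game with prize $k$ removed. List the $N_kR$ eligible entries of $B_k$ in order of exposure, appending the unexposed ones in a fixed order. The list is independent of prize $k$, and the real game agrees with this run until that prize is hit. Hence the position $\kappa$ of the prize in the list is uniform on $\{1,\dots,N_kR\}$.

Each award $R/(R-a)$, for $0\le a<R$, is available $N_k$ times. Let $\phi(\kappa)$ be the sum of the $\kappa$ smallest available awards. A completed phase earns at least $\phi(\kappa)$. We have $\phi\le N_kRH_R$ and
$$\mathbb E\phi(\kappa)=\sum_{a=0}^{R-1}\frac R{R-a}\sum_{b=1}^{N_k}\frac{N_k(R-a)-b+1}{N_kR}\ge N_k\Big(R-\frac{H_R}2\Big).$$
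Thus $\mathbb EZ\ge\big(R-H_R/2-pRH_R\big)\sum_kN_k$. Combine this with (9), (10) and
$$K(n-K(R+1))\le\sum_kN_k\le Kn.$$
Solving for $X$ gives (8). ∎

**Theorem 2.**

(a) There is an absolute constant $c>0$ such that, for all $m,T\ge1$ and $n\ge2$,
$$c\,\Delta n\min\{m,n,L\}\le\mathcal I_T\le13\,\Delta n\min\{m,L\}.$$

(b) If $L\to\infty$ and $L=o(\min\{m,n\})$, then
$$\mathcal I_T=(1+o(1))\,\Delta n\ln(1+T/n).$$

*Proof.* Take $\Delta=1$.

(a) Proposition 1 gives $\mathcal I_T\le2mn$. If $T\le n$, then $\mathcal I_T\le2T\le3nL$. If $T>n$, use Theorem 1 with $\delta=1$. Since $\ln(1+T)\le nL$ and $L\ge\ln2$, it gives $\mathcal I_T\le13nL$.

For the lower bound, let $M=\min\{m,n,L\}$. If $M\ge96$, apply Lemma 1 with $R=1$, $\lambda=1/2$ and $K=\lfloor M/4\rfloor$. Since $K^22^K\le e^L-1=T/n$, we obtain
$$\mathcal I_T\ge Kn/24-K-1\ge Kn/48.$$

If $M<96$, use the one-row game $G=e_J^\top$ with $J$ uniform and $G'=0$. The victim finds $J$ within $t$ rounds with probability at most $t/n$. Hence
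$$\mathcal I_T\ge\sum_{t\le T}(1-t/n)^+\ge\tfrac16\min\{T,n\}\ge\tfrac n6\min\{L,1\}\ge\frac{nM}{576}.$$

(b) Since $\ln(1+T)\le L+\ln n$, Theorem 1 gives $\limsup\mathcal I_T/(nL)\le1+2\delta$ for each fixed $\delta$.

For the lower bound, fix $\lambda$ and $R$, and take $K=\lfloor(1-\lambda)^2L/\lambda\rfloor$. Then $K=o(\min\{m,n\})$ and
$$(1-\lambda)^{-K}\le e^{\lambda K/(1-\lambda)}\le e^{(1-\lambda)L}.$$
As $T/n=e^L-1$, the second denominator in (8) tends to one. So
$$\liminf\frac{\mathcal I_T}{nL}\ge\frac{(1-\lambda)^2}{1+\lambda}\Big(1-\frac{H_R}{2R}\Big).$$
Let $\delta,\lambda\to0$ and $R\to\infty$. ∎

**Remark 2.** The logarithm arises without observation noise. Later prizes affect smaller parts of the victim's optimal strategy, and a horizon of $T$ rounds makes about $L$ successive scales worth searching. The lower bound in (a) uses only payoffs in $[-\Delta,\Delta]$. Part (b) and the next subsection use payoffs much larger than $\Delta$, as the model permits.

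### C. Lifetime Value Derivation

The preceding deceiver uses up a column with each prize, so he cannot earn more than order $n^2\Delta$. We now construct a game in which the victim must search every row even though there is nothing to find.

Let $n\ge4$, and let $\eta\le1/4$ be the reciprocal of an integer. Set
$$\theta=\eta^4,\qquad s_k=\theta^{3k-2},\qquad w_k=\theta^{3k-1},\qquad c_k=\theta^{3k},$$
$$(P_k,Q_k)=\begin{cases}(1-\eta)\,(1,\ 2/\eta),&k\text{ odd},\\ (2/\eta,\ \eta^2/8),&k\text{ even}.\end{cases}$$
Let $\chi=e_4+\dots+e_n$. Starting from the auxiliary vectors $G'_{-1}=e_1^\top$ and $G'_0=e_2^\top$, define the rows of $G'$ by
$$G'_k+P_kG'_{k-1}+Q_kG'_{k-2}=c_k\mathbf 1^\top-\chi^\top,\qquad1\le k\le m. \tag{11}$$

**Lemma 2.** We have $v_{G'}>0$. For each $k\in\{1,\dots,m\}$ there is a vector $a^k\ge0$, vanishing in rows $i<k$, such that $\|a^k\|_1\le1+2m\eta$ and
$$v_{G'+a^ke_j^\top}\ge w_k\qquad\text{for every }j\ge4.$$

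*Proof.* Fix $k\in\{1,\dots,m+1\}$, and write $s=s_k$ and $w=w_k=\theta s$. Let $r_{-1},\dots,r_m$ be the solution of
$$r_i+P_ir_{i-1}+Q_ir_{i-2}=f_i:=1+(1+P_i+Q_i)\theta-c_i/s\qquad(1\le i\le m) \tag{12}$$
with $r_{k-2}=r_{k-1}=0$. It exists and is unique because $Q_i\neq0$. Note that $(1+P_i+Q_i)\theta\le\eta/4$.

*Indices below $k$.* We show by downward induction that
$$0\le-r_{i-2}\le\frac{8c_i}{\eta^2s},\qquad i=k+1,k,\dots,1. \tag{13}$$
The first two cases are immediate. For $i<k$ we have $c_i/s\ge1/\theta$, so $-f_i\in[c_i/(2s),\,c_i/s]$. The induction hypothesis gives
$$0\le-r_i-P_ir_{i-1}\le24\eta^{-3}\theta^3c_i/s\le c_i/(2s).$$
By (12), $-Q_ir_{i-2}\in[0,c_i/s]$. Since $Q_i\ge\eta^2/8$, this proves (13).

*Indices from $k$ onward.* Suppose $k\le m$. For $i\ge k$ we have $f_i\in[1,1+\eta/4]$, and $r_k=f_k$. We claim that, for $i>k$,
$$r_i\in[\eta/2,\,3\eta/2]\ \ (i\text{ odd}),\qquad r_i\in[-2/\eta,\,\eta/2]\ \ (i\text{ even}). \tag{14}$$
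Assume this below $i$. Then every earlier even-indexed term from index $k-2$ onward has absolute value at most $2/\eta$.

If $i$ is odd, (12) at $i$ and $i-1$ gives
$$r_i=f_i-(1-\eta)f_{i-1}+(1-\eta)\tfrac{\eta^2}8r_{i-3}\in[\eta/2,\,3\eta/2].$$
If $i$ is even, then $r_{i-1}\in[\eta/2,\,1+\eta/4]$, so
$$r_i=f_i-\tfrac2\eta r_{i-1}-\tfrac{\eta^2}8r_{i-2}\in[-2/\eta,\,\eta/2].$$
This proves (14).

*The strategy.* Put $p_i=w-sr_i$. By (13), $p_{-1},p_0\in[0,\theta]$. Also $s\le\theta$. For $j\ge4$, we can therefore define $y\in\mathcal S_n$ by $y_1=p_{-1}$, $y_2=p_0$ and $y_j=s$, with the remaining mass on column 3.

By (12), $p_i+P_ip_{i-1}+Q_ip_{i-2}=c_i-s$. Comparing with (11) shows that $G'_iy=p_i$ for all $i$.

Let $a^k=(r_i^+)_{1\le i\le m}$. Then $(G'+a^ke_j^\top)y\ge w\mathbf 1$. By (13) and (14), $a^k$ has the stated support and norm. For $k=m+1$ we have $a^k=0$, which gives $v_{G'}\ge w_{m+1}>0$. ∎

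**Theorem 3.** Let $n\ge4$, $B\ge mn$, $\varepsilon\in(0,1)$ and $T\ge(4B/\varepsilon)^{12m}$. There is an announcement $G'$ for which every victim policy has at least one of the following properties.

1. A deceiver whose $D\in\mathcal D$ is supported on a single column achieves $I_T>B\Delta$.
2. A truthful deceiver, with $D=0$, achieves $I_T\ge(1-\varepsilon)\,m(n-3)\Delta$.

Consequently, for all $m\ge1$ and $n\ge4$,
$$m(n-3)\Delta\le\mathcal I_\infty\le(m+1)n\Delta.$$

*Proof.* Take $G'$ from (11) with $1/\eta=\lceil3B/\varepsilon\rceil\le4B/\varepsilon$. By scaling, assume $\Delta=1+2m\eta$.

Let $x^k\in\mathcal S_m$ be proportional to $e_k+P_ke_{k-1}+Q_ke_{k-2}$, omitting nonpositive indices. The auxiliary vectors $G'_{-1}$ and $G'_0$ are nonnegative, so (11) gives
$$(x^k)^\top G'y\le c_k-x^k_k\,\chi^\top y\qquad\forall y\in\mathcal S_n. \tag{15}$$
The subtracted term is the probability of playing an entry $(k,j)$ with $j\ge4$.

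The truthful deceiver follows a fixed schedule. In stage $k=1,\dots,m$, he plays $x^k$ for $T_k=1/(\eta w_k)$ rounds. He then plays a security strategy. The schedule fits because $\sum_kT_k\le\eta^{-12m}\le T$.

Let $\pi_{kj}$ be the probability that $(k,j)$ is not played in stage $k$ of this truthful game. Since $v_{G'}>0$ and $T_kc_k=\eta^3$, (15) gives
$$I_T\ge\sum_{k=1}^m\sum_{j=4}^n(1-\pi_{kj})-m\eta^3. \tag{16}$$

Now fix $k$ and $j\ge4$, and let the true game be $G=G'+a^ke_j^\top$. By Lemma 2, this is an admissible single-column deception with $v_G\ge w_k$. The deceiver follows the same schedule until $(k,j)$ is played or stage $k$ ends. He then plays a security strategy of $G$.

Before he switches, only rows $1,\dots,k$ are used, and $(k,j)$ is the only altered entry in those rows. The history therefore agrees in law with the truthful one until $(k,j)$ is played. In particular, he completes stage $k$ with probability at least $\pi_{kj}$.

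Each scheduled round contributes $v_G\ge w_k$ to the benchmark. By (15), the announced payoffs in scheduled rounds have expected sum at most $m\eta^3$. The true payoff exceeds the announced one in at most one scheduled round, by at most $\Delta$. Thus this deceiver achieves
$$I_T\ge\pi_{kj}T_kw_k-m\eta^3-\Delta\ge\pi_{kj}/\eta-2\Delta.$$

If property 1 fails, then $\pi_{kj}\le(B+2)\eta\Delta$ for all $k$ and $j\ge4$. Substitute this in (16), and use $1/\Delta\ge1-2m\eta$ and $B\ge4m$. The truthful deceiver then achieves
$$\frac{I_T}\Delta\ge m(n-3)\big(1-(B+2m+3)\eta\big)\ge m(n-3)(1-3B\eta).$$
This gives property 2.

For the final claim, take $B=mn$, let $\varepsilon\to0$, and use Proposition 1 for the upper bound. ∎

**Remark 3.** The lower bound holds even if the victim knows that at most one column was altered. Conversely, the proof of Proposition 1 gives the upper bound $2mn\Delta$ even if every entry may be changed by $\Delta$. For $n\ge4$, a total budget of $\Delta$ and a per-entry budget of $\Delta$ therefore have lifetime values of the same order.

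**Remark 4.** The two sides of Theorem 2(a) can differ in order only when $n<\min\{m,L\}$. For $n\ge4$, Theorem 3 narrows that gap to a factor $O(\ln L)$. Apply it with
$$m'=\min\{m,\lfloor L/(48\ln L)\rfloor\}$$
rows, $B=m'n\le L^2$ and $\varepsilon=1/2$. This is allowed because $(8B)^{12m'}\le L^{48m'}\le e^L\le T$. Using Theorem 2(a) instead when $m'=0$, we obtain
$$\mathcal I_T=\Omega\big(\Delta n\min\{m,L/\ln L\}\big).$$

## IV. Examples

First, correcting exposed entries does not protect the victims of [1]. Let $G'=(0,\,-\Delta/2)$ and $G=(0,\,\Delta/2)$. Both the trusting and the robust victim choose the first column, and every observation confirms the announcement. They never try the second column, and they concede $T\Delta/2$.

Second, the optimistic victim of Proposition 1, with $b=\Delta$, can lose order $mn\Delta$ quickly. Let $n\ge5$ and $k=\lfloor(n-1)/4\rfloor$. Let $G=G'$ have a zero first column and all other entries equal to $-\Delta/2$. The deceiver plays each row in turn until $k$ of its entries outside the first column are exposed.

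During this process, the uniform strategy on columns $2,\dots,n$ guarantees $\Delta/4$ in the optimistic matrix. Exposed entries are nonpositive, and unexposed ones are at most $\Delta$. Each round therefore exposes a new entry with probability at least $1/4$. The process ends within $m(n+3)$ rounds in expectation, with a loss of at least $mk\Delta/2$. No round gives the victim a gain, so Markov's inequality gives $I_T\ge mk\Delta/4$ at $T=2m(n+3)$. At the same horizon, Algorithm 1 concedes only $O(\Delta n\ln(2m))$ in every game.

Finally, take $m=n=1000$ and $T=10^9$. Proposition 1 guarantees an improvement of at most $1.001\times10^6\Delta$. Theorem 1 with $\delta=0.1$ guarantees less than $3\times10^4\Delta$.

## V. Conclusion

When actions and exact payoffs are observed, the column budget of Honey-X deception limits the deceiver's gain to order $\Delta n\ln(1+T/n)$. For $n\ge4$, it still lets that gain reach order $mn\Delta$ eventually. In the games of Theorem 3, a victim who guards against every admissible lie incurs this cost against a truthful opponent.

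We have not closed the $\ln L$ gap in Remark 4, found the leading constant when $L$ is comparable to $\min\{m,n\}$, or determined the lifetime value for two or three columns.

## References

[1] B. T. Gould and K. G. Vamvoudakis, "A novel framework for Honey-X deception in zero-sum games," arXiv preprint, Sept. 2025.

[2] S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz, "On the power of deception in repeated games," arXiv:2607.23049, 2026.

[3] V. Conitzer and T. Sandholm, "BL-WoLF: A framework for loss-bounded learnability in zero-sum games," in *Proc. ICML*, 2003.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[5] B. O'Donoghue, T. Lattimore, and I. Osband, "Matrix games with bandit feedback," in *Proc. UAI*, 2021.

[6] A. Maiti, K. Jamieson, and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

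[7] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812, 2026.

[8] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *J. Mach. Learn. Res.*, vol. 3, 2002.

[9] C.-Y. Wei and H. Luo, "More adaptive algorithms for adversarial bandits," in *Proc. COLT*, 2018.

[10] S. Bubeck, M. B. Cohen, and Y. Li, "Sparsity, variance and curvature in multi-armed bandits," in *Proc. ALT*, 2018.

[11] T. Kocák, G. Neu, M. Valko, and R. Munos, "Efficient learning by implicit exploration in bandit problems with side observations," in *Proc. NIPS*, 2014.

[12] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[13] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.
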